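# Limits of Momentum and Long Steps in Minimizing Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel and Murty proved the following alternative for Armijo's steepest descent on a smooth quasiconvex function: either the iterates converge to a stationary point, or there is no minimizer and they form a divergent minimizing sequence. We study this alternative for methods whose steps are nonnegative combinations of past gradients, with coefficients fixed in advance. Suppose that the total weights given to the individual gradients are finite but unbounded, as in Nesterov's method. We construct a pseudoconvex function on $\mathbb R^3$, with a minimizer and a gradient of arbitrarily small Lipschitz constant, whose values at the iterates stay bounded away from the minimum. We deduce that no method of this class has both the alternative and a worst-case rate $o(1/k)$ for convex functions. For heavy-ball and Nesterov-type methods with preassigned positive stepsizes and nonnegative momentum, we determine exactly when the alternative holds for all quasiconvex functions that are bounded below and whose gradients have a small enough Lipschitz constant. On a linear function, the method must travel infinitely far while keeping its stopping distance bounded.

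**Key Words.** Gradient methods, quasiconvex functions, pseudoconvex functions, acceleration, heavy-ball method, global convergence.

## 1. Introduction

Kiwiel and Murty (Ref. 1) showed that, for a continuously differentiable quasiconvex $f:\mathbb R^n\to\mathbb R$, steepest descent with Armijo's stepsizes obeys the alternative

$$\text{either } x^k\to\bar x \text{ and }\nabla f(\bar x)=0,\quad\text{or}\quad \arg\min f=\emptyset,\ \ \|x^k\|\to\infty,\ \ f(x^k)\to\inf f. \tag{1}$$

In particular, it minimizes every smooth pseudoconvex function. Their proof uses a restriction on long steps. We ask whether (1) can be retained by methods that gain speed from long steps or from momentum.

Let $\mathcal Q_L$ be the class of quasiconvex functions, of any number of variables, that are bounded below and have an $L$-Lipschitz gradient. We say that (1) *holds on* $\mathcal Q_L$ if it holds for every $f\in\mathcal Q_L$ and every $x^0$. Consider the fixed-step methods (cf. Ref. 2)

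$$x^{k+1}=x^k-\sum_{j=0}^k h_{kj}g^j,\qquad g^j=\nabla f(x^j),\qquad h_{kj}\ge0, \tag{2}$$

with preassigned coefficients $h_{kj}$. The *weight* of $g^j$ is $w_j=\sum_{k\ge j}h_{kj}$. For steepest descent, it is the $j$th stepsize. The following result is proved in Section 2.

**Theorem 1.1. Failure to Minimize.** Suppose that the weights of (2) are finite and $\sup_j w_j=\infty$. For every $L>0$, there exist a pseudoconvex $f\in\mathcal Q_L$ on $\mathbb R^3$ that attains its minimum, and a point $x^0$, such that $\|x^k\|\to\infty$ and

$$\inf\{f(x): x\in\operatorname{conv}\{x^0,x^1,\ldots\}\}>\min f .$$

Thus, neither averaging the iterates nor selecting the best one helps. Let $E_k(L)$ be the supremum of $\min_{j\le k}f(x^j)-\min f$ over all convex $f\in\mathcal Q_L$ and all $x^0$ within distance one of a minimizer.

**Corollary 1.1. No Acceleration.** If a method (2) satisfies (1) on $\mathcal Q_{L'}$ for some $L'>0$, then $\liminf_k kE_k(L)>0$ for every $L>0$.

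For momentum methods, we find the exact range of validity of (1). Let $x^{-1}=x^0$ and

$$y^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=x^k+\beta_k(x^k-x^{k-1})-t_k\nabla f(y^k), \tag{3}$$

where $t_k>0$ and $0\le\alpha_k\le\beta_k$ are preassigned. The choice $\alpha_k=0$ gives the heavy-ball method (Ref. 3), and $\alpha_k=\beta_k$ gives Nesterov's scheme (Ref. 4). With $v_{-1}=0$, put

$$v_k=t_k+\beta_kv_{k-1},\qquad s_k=1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\cdots,\qquad \Lambda_k=v_ks_k .$$

On a linear function of unit slope, $v_k$ is the length of step $k$. If all later gradients were replaced by zero, the method would travel the distance $\Lambda_k$ from $x^k$. We call $\Lambda_k$ the *stopping distance*. Without momentum, $\Lambda_k=t_k$.

**Theorem 1.2. Exact Condition for Momentum Methods.** Method (3) satisfies (1) on $\mathcal Q_L$ for some $L>0$ if and only if

$$\sum_k v_k=\infty\qquad\text{and}\qquad \Lambda:=\sup_k\Lambda_k<\infty. \tag{4}$$

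In that case, every $L<1/\Lambda$ will do. If all $\Lambda_k$ are finite but $\Lambda=\infty$, then for every $L>0$ there exist a pseudoconvex $f\in\mathcal Q_L$ on $\mathbb R^3$ that attains its minimum, and a point $x^0$, such that $\inf_k f(x^k)>\min f$.

This theorem is proved in Section 3. The closest earlier result known to us is that of Ref. 5, which treats quasiconvex functions and the continuous heavy-ball system with constant friction. For smooth convex functions with minimizers, Nesterov's iterates were recently shown to converge (Refs. 6–7). Section 4 discusses particular methods and further related work.

## 2. Failure of Methods with Unbounded Weights

Write (2) as $x^k=x^0-\sum_j c_{kj}g^j$, where $c_{kj}=\sum_{i=j}^{k-1}h_{ij}$. Thus $c_{kj}=0$ for $k\le j$, and $c_{kj}\uparrow w_j$. To cover Theorem 1.2 as well, we work under a weaker hypothesis than that of Theorem 1.1.

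**Assumption 2.1.** All $w_j$ are finite, and for each $\epsilon>0$ there exist $p\le q$ such that

$$\sum_{j=p}^q w_j\ge1/\epsilon,\qquad c_{qj}-c_{pj}\le\epsilon w_j\quad\text{for all } j. \tag{5}$$

Finite unbounded weights satisfy (5) with $p=q$. Assumption 2.1 implies $\sum_jw_j=\infty$. It also allows $p$ to be taken arbitrarily large: discarding the indices below a fixed $p_0$ reduces the sum in (5) by at most $\sum_{j<p_0}w_j$ and preserves the second condition.

The construction is as follows. The sublevel sets will be nested wedges with a sloping roof, and the minimizers will lie well below the iterates. We let the method come to rest and then push it with a side wall at a time given by (5). Every push, including any rebound from the opposite wall, drives it toward the open end of the wedge, where the roof is higher. We can then lower the roof further at almost no cost in height. Lemma 2.2 carries this out, and Lemma 2.3 completes the function around its minimizers.

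Write $x=(a,b,z)\in\mathbb R^3$, and think of $b$ as height. Let $\kappa(s)=1/[4(1+s^2)(1+e^s)]$, so that

$$0<\kappa\le1,\qquad \int_{\mathbb R}\kappa\le1,\qquad\int_0^\infty s\kappa(s)\,ds\le1,\qquad\int_{-\infty}^0|s|\kappa(s)\,ds=\infty .$$

Define

$$\lambda(\tau)=\int_\tau^\infty\kappa(s)\,ds,\qquad \ell(\tau,a)=3+\int_\tau^\infty(a-s)\kappa(s)\,ds,\qquad R(a)=\ell(a,a).$$

Then $R<3$, $R'=\lambda\in(0,1]$, $R''=-\kappa$, and $R(a)\ge2$ for $a\ge0$. The affine function $\ell(\tau,\cdot)$ is the tangent to $R$ at $\tau$. As $\tau$ runs from $-\infty$ to $a$, $\ell(\tau,a)$ decreases from $\infty$ to $R(a)$. For $\tau\ge a$, we have $\ell(\tau,a)<3$.

A *steering function* is a $C^\infty$ function $\chi$ with $|\chi|,|\chi'|\le1$ and $\chi=0$ on $(-\infty,0]$. It determines

$$u(\tau,a)=\frac18\int_0^\tau(a-s)\kappa(s)\chi(s)\,ds,\qquad \bar u(a)=u(\infty,a),\qquad \omega=\frac18\int_0^\infty\kappa\chi,$$

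$$Z(x)=|z-\bar u(a)|,\qquad e=(1,0,\omega),\qquad \pi(x)=\frac{\langle x,e\rangle}{1+\omega^2}.$$

We have $|\omega|\le1/8$ and $|\bar u(a)-\omega a|\le1/8$. Both $|u(\tau,a)|$ and $|\bar u(a)-u(\tau,a)|$ are at most $(|a|+1)/8$. Moreover,

$$|\pi(x)-a|\le|\omega|\,|z-\omega a|\le[Z(x)+1]/8, \tag{6}$$

$$|\bar u(a)-u(\tau,a)|\le\frac18\int_\tau^\infty|a-s|\kappa(s)\,ds=\frac{\ell(\tau,a)+3-2R(a)}8,\qquad \tau\le a. \tag{7}$$

We use the smoothed maximum $M(r_1,\ldots,r_m)=\mathbb E\max_i(r_i+\xi_i)$, where the $\xi_i$ are independent with a fixed even $C^\infty$ density supported in $[-\frac12,\frac12]$. This function is convex and $C^\infty$, and its Hessian is bounded. Its partial derivatives $M_i$ are nonnegative with sum one, and $\max_i r_i\le M\le\max_i r_i+\frac12$. An argument lying more than $1$ below the largest one can be deleted without changing $M$.

With $\pm$ indicating that both arguments are present, put

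$$\Phi(\tau,x)=M\bigl(b,\ \pm2[z-u(\tau,a)]-10\bigr)-\ell(\tau,a).$$

For $\tau<a$,

$$\Phi_\tau=(a-\tau)\kappa(\tau)\bigl[1-(M_2-M_3)\chi(\tau)/4\bigr]\ge\tfrac34(a-\tau)\kappa(\tau). \tag{8}$$

Also, $\Phi\to-\infty$ as $\tau\to-\infty$, and $\Phi(a,x)>0$ if $b>3$. Hence, for $b>3$, the equation $\Phi(\tau,x)=0$ has a unique root $\tau=T(x)<a$, and $T$ is $C^\infty$.

**Lemma 2.1.** Let $b>18$ and $\tau=T(x)$.

(i) $\partial_bT(x)\le0$ and $\pi(\nabla T(x))\ge\lambda(\tau)\|\nabla T(x)\|/5>0$.

(ii) If $\tau\ge0$, then $a/2-1\le\pi(x)\le2a+1$.

(iii) If $\pi(x)>0$, then $Z(x)\le\frac58\ell(\tau,a)+5$.

(iv) If $\pi(x)>0$, $b\le20$, $\tau\le\nu$, and $\ell(\nu,\pi(x))>25$, then $\partial_bT(x)=0$.

**Proof.** Abbreviate $\ell=\ell(\tau,a)$ and $u=u(\tau,a)$. From $\Phi=0$, we get $\ell\ge b>18$ and $|z-u|\le\ell/2+5$.

(i) We have $\nabla T=-\nabla_x\Phi/\Phi_\tau$, $\Phi_b=M_1\ge0$, and $\|\nabla_x\Phi\|\le3$. Since $|\omega-u_a|\le\lambda(\tau)/8$,

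$$\langle\nabla_x\Phi,e\rangle=2(M_2-M_3)(\omega-u_a)-\lambda(\tau)\le-\tfrac34\lambda(\tau). \tag{9}$$

The claim follows, because $1+\omega^2<5/4$.

(ii) Here $a>0$ and $\ell\le a+3$. Hence $|z|\le a+7$ and $|\omega z|\le(a+7)/8$, which gives both bounds.

(iii) It suffices to show that $|\bar u(a)-u|\le\ell/8$. For $a\ge0$, this follows from (7). For $a<0$, the inequality $\pi(x)>0$ gives
$$8|a|<|z|\le\ell/2+5+(|a|+1)/8.$$
Thus $|a|+1\le\ell$, which suffices.

(iv) If $M_1\ne0$, then $b$ is within $1$ of the largest argument, so $\ell\le21.5$. By (iii) and (6), $|\pi(x)-a|<3$, whence $\ell(\tau,\pi(x))<25$. On the other hand, $\ell(\nu,\pi(x))>25$ forces $\nu<\pi(x)$. Therefore $\ell(\tau,\pi(x))\ge\ell(\nu,\pi(x))>25$, a contradiction. □

Given $\chi$ and a $C^\infty$ function $\sigma\ge0$, let
$$P(x)=\sigma(T(x))^8\,\nabla T(x).$$
For a starting point $x^0=(a^0,20,0)$ with $a^0>0$, define the *orbit* by

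$$x^k=x^0+\sum_{j<k}c_{kj}P(x^j). \tag{10}$$

Its *loss* is $\sum_jw_j|P_b(x^j)|$, where $P_b$ is the second component of $P$. As long as the partial sums of the loss do not exceed $1$, the orbit is defined and lies in the slab $19\le b\le20$. By Lemma 2.1(i), $\pi(x^k)$ is then positive and nondecreasing.

**Lemma 2.2.** Let Assumption 2.1 hold, and let $\varepsilon:\mathbb R\to(0,\infty)$ be continuous. There exist $a^0$, a steering function $\chi$, and a $C^\infty$ function $\sigma$ with $0<\sigma<\varepsilon$ and $|\sigma'|,|\sigma''|<1$, such that the loss is at most $1$ and $\pi(x^k)\to\infty$.

**Proof.** *Step 1: orbits that stop.* Consider an orbit with loss at most $1$ and $\sup_k\pi(x^k)\le H$. Suppose that $P(x^j)=0$ whenever $T(x^j)>\nu$. Applying $\pi$ to (10), letting $k\to\infty$, and using Lemma 2.1(i), we get the first assertion in

$$\sum_jw_j\|P(x^j)\|\le5H/\lambda(\nu),\qquad x^k\to\bar x,\qquad\sigma(T(\bar x))=0. \tag{11}$$

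The second follows by dominated convergence, and the third from $\sum_jw_j=\infty$.

*Step 2: stages.* Fix a nonzero $C^\infty$ function $\zeta\ge0$ supported in $[0,1]$, with $\zeta,|\zeta'|\le1$. For $\nu\ge0$, choose $H(\nu)>0$ so large that $2a+1>H(\nu)$ implies

$$\ell(\nu+1,a/2-1)>25,\qquad \frac18\int(a-s)\kappa(s)\zeta(s-\nu)\,ds\ge20. \tag{12}$$

Call $(\sigma,\chi,\nu)$ a *stage* if:

- $0<\sigma<\varepsilon$ on $(-\infty,\nu)$, and $|\sigma'|,|\sigma''|<1$;
- $\sigma=\chi=0$ on $[\nu,\infty)$;
- the loss is less than $1$, and $\sup_k\pi(x^k)>H(\nu)$.

For a first stage, take $\nu=0$, $\chi=0$, and any $\sigma$ with the first two properties. Choose $a^0>H(0)$ so large that $T(x^0)>0$; the orbit is then constant. This $a^0$ is kept from now on. We show that every stage has a successor $(\tilde\sigma,\tilde\chi,\tilde\nu)$, with $\tilde\nu\ge\nu+1$, that agrees with it on $(-\infty,\nu-1]$.

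*Step 3: perturbations.* Suppose that $\sigma=0$ on $[\nu,\infty)$, the loss is less than $1$, and

$$\ell(\tilde\nu,\pi(x^N))>25\qquad\text{for some }\tilde\nu\ge\nu+1\text{ and some }N. \tag{13}$$

Add to $\sigma$ a $C^\infty$ function $\varphi\ge0$ supported in $[\nu-1,\tilde\nu]$. If $\varphi$ is small enough in the $C^2$ norm, then the strict upper bounds on $\sigma,|\sigma'|,|\sigma''|$ persist, (13) persists, and the loss over $j<N$ remains below $1$. By induction, monotonicity of $\pi(x^k)$ and Lemma 2.1(iv) give $P_b(x^k)=0$ for all $k\ge N$. Hence the whole perturbed orbit exists and has loss less than $1$.

If the orbit of the given stage has $\pi(x^k)\to\infty$, take $\tilde\nu=\nu+1$, and take $N$ satisfying (13) and $\pi(x^N)>H(\tilde\nu)$. Any sufficiently small $\varphi$ that is positive on $(\nu-1,\tilde\nu)$ yields a successor. We may therefore assume that $\pi(x^k)$ is bounded.

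*Step 4: steering.* By (11), $x^k\to\bar x=(\bar a,\bar b,\bar z)$ with $T(\bar x)\ge\nu$. Lemma 2.1(ii) gives $2\bar a+1>H(\nu)$, so (12) holds at $\bar a$. Replace $\chi$ by $\chi+\zeta(\cdot-\nu)$ or by $\chi-\zeta(\cdot-\nu)$. By (12), one of these choices gives $Z(\bar x)\ge20$.

This change does not affect $\Phi(\tau,\cdot)$ for $\tau\le\nu$. Hence $\min\{T,\nu\}$, the field $P$, and the orbit are unchanged. From now on, $T$, $Z$, and $\pi$ refer to the new steering function.

Put $\bar\tau=T(\bar x)\ge\nu$. By Lemma 2.1(ii) and (12), $\ell(\nu+1,\pi(\bar x))>25$. If $\bar\tau>\nu+1$, then $u(\bar\tau,\cdot)=\bar u$, so $\ell(\bar\tau,\bar a)\ge2Z(\bar x)-10$. In that case, (6) yields

$$\ell(\bar\tau,\pi(\bar x))\ge2Z(\bar x)-10-[Z(\bar x)+1]/8>25 .$$

In either case, continuity shows that (13) holds with some $\tilde\nu>\max\{\bar\tau,\nu+1\}$.

*Step 5: the push.* Since $T(x^k)\to\bar\tau$, some interval $[m-2\delta,m+2\delta]\subset(\bar\tau,\tilde\nu)$, with $\delta>0$, contains no $T(x^k)$. Let $\varphi_1\ge0$ be supported in this interval and positive on $J=[m-\delta,m+\delta]$. Let $\varphi_0$ be positive on $(\nu-1,\tilde\nu)$ and zero elsewhere. Take both smooth and so small that Step 3 applies to

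$$\sigma_\theta=\sigma+\varphi_1+\theta\varphi_0,\qquad0\le\theta\le1.$$

Denote the corresponding fields and orbits by $P_\theta$ and $x_\theta^k$. Each $x^k_\theta$ is continuous in $\theta$. By the choice of $\varphi_1$, the orbit for $\theta=0$ is the original one.

If $\sup_k\pi(x_\theta^k)>H(\tilde\nu)$ for some $\theta>0$, we have a successor. Suppose not. Then (11) gives

$$\sum_jw_j\|P_\theta(x^j_\theta)\|\le S:=5H(\tilde\nu)/\lambda(\tilde\nu),\qquad 0<\theta\le1. \tag{14}$$

These orbits lie in the compact convex set $\{x:\|x-x^0\|\le S,\ b\ge19\}$. On this set, $0<K_1\le\|\nabla T\|\le K_2$ for some constants $K_1,K_2$.

For $\theta=1$, (11) gives $\lim_kT(x_\theta^k)\ge\tilde\nu>m$. For $\theta=0$, the limit is $\bar\tau<m$. Thus, for every sufficiently large $p$, some $\theta\in(0,1)$ satisfies $T(x_\theta^p)=m$.

Take $\epsilon<\delta/(K_2S)$, choose $p,q$ as in (5) with $p$ large, and take the corresponding $\theta$. For $p\le k\le q$, (5) and (14) yield

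$$\|x_\theta^k-x_\theta^p\|\le\sum_j(c_{qj}-c_{pj})\|P_\theta(x_\theta^j)\|\le\epsilon S.$$

Hence $T(x_\theta^k)\in J$ for these $k$, and

$$S\ge\sum_{k=p}^qw_k\|P_\theta(x_\theta^k)\|\ge K_1\bigl(\min\nolimits_J\varphi_1\bigr)^8/\epsilon .$$

This is false for small $\epsilon$. Therefore a successor exists.

*Step 6: the limit.* We obtain a sequence of stages with $\nu\to\infty$. On every half-line $(-\infty,\tau]$, their functions eventually stop changing. This defines $\sigma>0$ and $\chi$ with the required bounds.

The vector $P(x)$ depends only on the restrictions of $\sigma,\chi$ to $(-\infty,a]$. By induction on $k$, each $x^k$ is therefore eventually independent of the stage and belongs to the limiting orbit. The loss of that orbit is at most $1$.

Finally, suppose that $\pi(x^k)\le H$ for all $k$. Lemma 2.1(ii) and $T(x)<a$ give $T(x^k)\le2H+2$. Then (11) contradicts $\sigma>0$. □

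We next extend $-P$ to a gradient on all of $\mathbb R^3$. The difficulty is that the extension must have no nonoptimal stationary points, although $\sigma$ may tend to zero arbitrarily fast and irregularly.

**Lemma 2.3.** There exist a constant $L_0$ and a continuous function $\varepsilon>0$ with the following property. Let $\chi$ be a steering function, and let $\sigma$ be $C^\infty$ with $0<\sigma\le\varepsilon$ and $|\sigma'|,|\sigma''|\le1$. Then some pseudoconvex $f\in\mathcal Q_{L_0}$ on $\mathbb R^3$ satisfies

$$\min f=0,\qquad f(x)>\tfrac12\ \text{ if } b>18,\qquad \nabla f(x)=-P(x)\ \text{ if } b>18\text{ and }\pi(x)>0 .$$

**Proof.** We require $\varepsilon\le1/4$ and $\int\varepsilon\le1$, and we reduce $\varepsilon$ twice below. Put
$$\gamma(\tau)=\int_\tau^\infty\sigma(s)^8\,ds\in(0,1].$$

*Step 1: a function of two variables.* The map $\tau\mapsto\tau+\sigma(\tau)^2$ has derivative in $[\frac12,\frac32]$. Let $\tau_0$ be its inverse, and let $\rho=\sigma\circ\tau_0$. Then $\tau_0(a)=a-\rho(a)^2$, and $\rho',\rho''$ are bounded by absolute constants. Define

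$$A(a)=\gamma(\tau_0(a)),\qquad B(a)=\ell(\tau_0(a),a),\qquad\mu(a)=\rho(a)^6/\kappa(\tau_0(a)).$$

Note that $R(a)<B(a)<\ell(a-1,a)$. For $r>R(a)$, let $\tau(a,r)<a$ be the solution of $\ell(\tau,a)=r$. Set

$$G(a,r)=\begin{cases}\gamma(\tau(a,r)),&r\ge B(a),\\ A(a)-\mu(a)D-D^3,& D:=B(a)-r\ge0.\end{cases}$$

On the curve $r=B(a)$, both formulas have value $A$ and $r$-derivative $\mu$. Hence $G$ is $C^1$, and $G_r>0$ everywhere.

We claim that each level curve of $G$ is locally a concave graph $r=r(a)$ with positive slope. Above the curve $r=B(a)$, the level curves are the lines $r=\ell(\tau,a)$, so the claim holds there.

To treat the region below, let $O(\cdot)$ denote a bound whose constant is locally bounded in $a$ and independent of $\sigma$ and $D$. We have

$$B-R=\rho^4\int_0^1s\,\kappa(a-s\rho^2)\,ds,\qquad A'=-\rho^8(1-2\rho\rho').$$

Consequently,

$$(B-R)',\,(B-R)''=O(\rho^2),\quad A'=O(\rho^8),\quad A''=O(\rho^7),\quad\mu'=O(\rho^5),\quad\mu''=O(\rho^4).$$

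For $Q=\mu+3D^2$, we have $1/Q=O(\rho^{-6})$ and $D/Q\le1/(2\sqrt{3\mu})=O(\rho^{-3})$. Differentiating $A-\mu D-D^3=\text{const}$ along a level curve gives

$$D'=\frac{A'-\mu'D}{Q}=O(\rho^2),\qquad D''=\frac{A''-\mu''D-2\mu'D'-6D(D')^2}{Q}=O(\rho).$$

Thus the level curve $r=B-D$ satisfies $r'=\lambda(a)+O(\rho^2)$ and $r''=-\kappa(a)+O(\rho)$.

Since $\rho(a)\le\max_{[a-1,a]}\varepsilon$, we may choose $\varepsilon$ so that $r'>0$ and $r''<0$. We also arrange that $A',A'',B',B'',\mu,\mu',\mu''$ are at most $2$ in absolute value. A level curve meets $r=B(a)$ at most once, because $A$ is strictly decreasing. It is $C^1$ at that point, so the claim follows.

*Step 2: gluing.* Put

$$r(x)=M\bigl(b,\ \pm[z-\bar u(a)]\bigr),$$

$$\tilde\Phi(\tau,x)=M\bigl(b,\ \pm[z-\bar u(a)],\ \pm2[z-u(\tau,a)]-10\bigr)-\ell(\tau,a).$$

Both functions are convex in $x$. The inequalities in (8) and (9) hold for $\tilde\Phi$, since the two new arguments do not depend on $\tau$ and are constant in the direction $e$.

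Clearly $\tilde\Phi(\tau,x)\ge r(x)-\ell(\tau,a)$. Equality holds when $a-1\le\tau\le a$ and $r(x)\le\ell(\tau,a)$. Indeed, in that case,

$$0\le Z(x)\le\ell(\tau,a)\le R(a)+\tfrac12<\tfrac72 .$$

Then (7) gives $|\bar u-u|\le\frac12$. The last two arguments of $M$ are thus at most $-2$ and can be deleted. It follows that $\tilde\Phi$ and $r-\ell$ have the same sign for $a-1\le\tau\le a$.

On the open set $U=\{x:r(x)>B(a)\}$, the function $\tilde\Phi(\cdot,x)$ therefore has a unique root $\tilde T(x)<a$, and $\tilde T(x)<\tau_0(a)$. If also $r(x)<\ell(a-1,a)$, then $\tilde T(x)=\tau(a,r(x))$. Hence the formulas

$$F(x)=\gamma(\tilde T(x))\ \text{ on } U,\qquad F(x)=G(a,r(x))\ \text{ on }\{x:r(x)<\ell(a-1,a)\}$$

agree on their overlap and define a $C^1$ function on $\mathbb R^3$.

By (9) and Step 1, $\langle\nabla F,e\rangle<0$ everywhere. Moreover, each point $x$ is the center of a ball whose intersection with $\{F\le F(x)\}$ is convex. On $U$, this set is locally $\{\tilde\Phi(\tilde T(x),\cdot)\le0\}$. Elsewhere, it is locally the set where the convex function $r$ is at most a concave function of $a$.

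*Step 3: derivative bounds.* On $U$, write $\tau=\tilde T(x)$ and $\delta=a-\tau$. Since $\tau<\tau_0(a)$, we have $\delta>\sigma(\tau)^2$. Now let the constants in $O(\cdot)$ be locally bounded in $\tau$ and independent of $x,\sigma,\chi$. Direct differentiation gives

$$1/\tilde\Phi_\tau=O(\delta^{-1}),\quad\nabla_x\tilde\Phi,\,\nabla_x^2\tilde\Phi=O(1),\quad\nabla_x\tilde\Phi_\tau=O(1+\delta),\quad\tilde\Phi_{\tau\tau}=O(1+\delta^2).$$

By implicit differentiation, $\nabla\tilde T=O(\delta^{-1})$ and $\nabla^2\tilde T=O(\delta^{-1}+\delta^{-3})$. Therefore

$$\nabla F=O(\sigma^6),\qquad\nabla^2F=-8\sigma^7\sigma'\,\nabla\tilde T\,\nabla\tilde T^{\top}-\sigma^8\nabla^2\tilde T=O(\sigma^2).$$

Reduce $\varepsilon$ so that both have norm at most $1$.

Outside $U$, we have $F=A-\mu D-D^3$ with $D=B(a)-r(x)\ge0$. Here $F>-2$ implies $D<2$. By Step 1, the first two derivatives of this formula are then bounded by absolute constants.

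Near a boundary point of $U$, the map $\nabla F$ is a continuous selection from two smooth maps, so it is Lipschitz with the larger of their constants. Thus, on $\{F>-2\}$, both $\|\nabla F\|$ and the local Lipschitz constant of $\nabla F$ have absolute bounds.

*Step 4: conclusion.* Let $f=\vartheta\circ F$, where

$$\vartheta(s)=\begin{cases}0,&s\le-1,\\(s+1)^2/2,&-1\le s\le0,\\ s+1/2,&s\ge0.\end{cases} \tag{15}$$

By Step 3, $\nabla f$ is Lipschitz with an absolute constant $L_0$. At $x=(0,0,\bar u(0))$, we have $r\le\frac12$ and $D\ge\frac32$, so $F<-1$. Hence $\min f=0$, and $\nabla f\ne0$ wherever $f>0$.

Suppose that $f$ is not quasiconvex. Then its maximum over some segment exceeds both endpoint values. Let $x$ be the first maximizer along that segment. Near $x$, the set $\{f\le f(x)\}$ is convex. It contains the later points of the segment, and it contains the earlier points in its interior. So $x$ is an interior point of this set, contradicting $\nabla f(x)\ne0$.

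Thus $f$ is quasiconvex. If $f(x')<f(x)$, then $\nabla f(x)\neq0$, and $\langle\nabla f(x),x''-x\rangle\le0$ for all $x''$ near $x'$. Hence $\langle\nabla f(x),x'-x\rangle<0$, so $f$ is pseudoconvex.

If $b>18$, then $x\in U$ and $f(x)=\gamma(\tilde T(x))+\frac12>\frac12$. If also $\pi(x)>0$, put $\ell=\ell(T(x),a)>18$. Lemma 2.1(iii) gives $Z(x)<\ell-\frac32$, whereas the largest argument of $M$ in $\Phi(T(x),x)$ is at least $\ell-\frac12$. The two additional arguments in $\tilde\Phi$ can therefore be deleted. So $\tilde T=T$ on this open set, and $\nabla f=-P$ there. □

**Proof of Theorem 1.1 under Assumption 2.1.** Take $L_0$ and $\varepsilon$ from Lemma 2.3. The coefficients $(L/L_0)h_{kj}$ also satisfy Assumption 2.1. Apply Lemma 2.2 to them, and then apply Lemma 2.3. The orbit obtained is the sequence (2), with the original coefficients, for the function $(L/L_0)f\in\mathcal Q_L$.

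Since $\pi(x^k)\to\infty$, we have $\|x^k\|\to\infty$. Since the loss is at most $1$, every finite combination

$$x^0-\sum_jc_jg^j,\qquad0\le c_j\le w_j, \tag{16}$$

lies in the half-space $b\ge19$. On this half-space, the objective exceeds its minimum by more than $L/(2L_0)$. □

Two degenerate cases remain.

**Lemma 2.4.** If some $w_j$ is infinite, or if $\sum_jw_j<\infty$, then for every $L>0$ the alternative (1) fails for a convex $f\in\mathcal Q_L$ on $\mathbb R$.

**Proof.** Take $f=L\vartheta$, with $\vartheta$ from (15). Then $0\le f'\le L$ and $\arg\min f=(-\infty,-1]$. If $w_i=\infty$, start at $x^0=L\sum_{j<i}c_{ij}$. Then $g^i=L$, so $x^k\to-\infty$. If $\sum_jw_j<\infty$, start at $x^0=L\sum_jw_j$. Then $x^k\ge0$ for all $k$. □

**Proof of Corollary 1.1.** By Theorem 1.1 and Lemma 2.4, $W=\sup_jw_j$ is finite. We use the Huber function, as in Ref. 2. Given $k$, put $\eta=L/(2kWL+2)$. Let $f(x)=Lx^2/2$ for $|x|\le\eta/L$, and $f(x)=\eta|x|-\eta^2/(2L)$ otherwise.

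Starting from $x^0=1$, we have $x^j\ge1-kW\eta\ge\frac12\ge\eta/L$ for $j\le k$. Hence $E_k(L)\ge\eta/4=L/(8kWL+8)$. □

## 3. Global Convergence of Momentum Methods

For method (3), write $g^k=\nabla f(y^k)$ and $w_k=t_ks_k$. Exchanging the order of summation gives $\sum_kw_k=\sum_kv_k$. When the $s_k$ are finite, the identity $s_{k-1}=1+\beta_ks_k$ gives

$$\Lambda_k=\Gamma_k+w_k,\qquad\Gamma_k:=\beta_ks_kv_{k-1}=(1-1/s_{k-1})\Lambda_{k-1}, \tag{17}$$

where $\Gamma_0=\Lambda_{-1}=0$.

**Lemma 3.1.** If (4) holds and $L\Lambda<1$, then (3) satisfies (1) on $\mathcal Q_L$.

**Proof.** We apply the distance argument of Ref. 1 to a shifted sequence, a device used for the heavy-ball method in Refs. 8–9. Put

$$\hat x^k=x^k+\beta_ks_k(x^k-x^{k-1}).$$

Then $\hat x^{k+1}=\hat x^k-w_kg^k$, and $y^k$ lies on the segment $[x^k,\hat x^k]$. With $m_{-1}=0$, define $m_k$ by

$$\Lambda_km_k=\Gamma_km_{k-1}+w_k\|g^k\|.$$

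Induction in (3) gives $\|x^{k+1}-x^k\|\le v_km_k$. Hence

$$\|y^k-\hat x^k\|\le\|x^k-\hat x^k\|\le\Gamma_km_{k-1}. \tag{18}$$

By (17) and convexity of the square,

$$\Lambda_km_k^2\le\Gamma_km_{k-1}^2+w_k\|g^k\|^2. \tag{19}$$

Let $V_k=(2\Lambda-\Lambda_k)\Lambda_km_k^2$ and

$$e_k=(\Lambda_km_k)^2-(\Gamma_km_{k-1})^2=2w_k\|g^k\|\Gamma_km_{k-1}+w_k^2\|g^k\|^2 .$$

The function $s\mapsto(2\Lambda-s)s$ increases on $[0,\Lambda]$, and $\Gamma_k\le\Lambda_{k-1}$. Thus (19) yields

$$e_k+V_k\le V_{k-1}+2\Lambda w_k\|g^k\|^2. \tag{20}$$

Lipschitz continuity of $\nabla f$ and (18) give

$$f(\hat x^{k+1})\le f(\hat x^k)-w_k\|g^k\|^2+Le_k/2.$$

So $f(\hat x^k)+LV_{k-1}/2$ decreases by at least $(1-L\Lambda)w_k\|g^k\|^2$ at step $k$. Since $f$ is bounded below, $\sum_kw_k\|g^k\|^2<\infty$. By (20), $\sum_ke_k<\infty$.

Next, $\sum_k1/s_k\ge\sum_kv_k/\Lambda=\infty$. Therefore (17) and (19) imply $\Lambda_km_k^2\to0$. It follows that $V_k\to0$, that $f(\hat x^k)$ tends to a limit $f_\infty$, and that the distances in (18) tend to zero. Because $\|\nabla f\|^2\le2L(f-\inf f)$, the gradients at $\hat x^k$ are bounded. Hence $f(x^k)$ and $f(y^k)$ also tend to $f_\infty$.

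Let $\tilde x$ be a minimizer, or a point with $f(\tilde x)<f_\infty$. For all large $k$, quasiconvexity gives $\langle g^k,y^k-\tilde x\rangle\ge0$, and (18) yields

$$\|\hat x^{k+1}-\tilde x\|^2\le\|\hat x^k-\tilde x\|^2+e_k .$$

Thus $\|\hat x^k-\tilde x\|$ has a finite limit. There are three cases.

- If $f_\infty>\inf f$, the eligible points $\tilde x$ fill a nonempty open set. The sequence $\hat x^k$ is bounded, and any two of its cluster points are equidistant from every point of that set. Hence it converges.
- If $f_\infty=\inf f$ and a minimizer exists, then $\hat x^k$ is bounded. Each cluster point is a minimizer, and taking one as $\tilde x$ proves convergence.
- If $f_\infty=\inf f$ and no minimizer exists, there is no cluster point, so $\|x^k\|\to\infty$.

In the first two cases, $x^k$ and $y^k$ have a common limit. It is stationary, because $\sum_kw_k\|g^k\|^2<\infty$ and $\sum_kw_k=\infty$. □

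**Proof of Theorem 1.2.** Sufficiency is Lemma 3.1. For the rest, write $x^k=x^0-\sum_j\bar c_{kj}g^j$ and $y^k=x^0-\sum_jc_{kj}g^j$. Then

$$\bar c_{kj}=t_j\sum_{i=j}^{k-1}\beta_{j+1}\cdots\beta_i,\qquad\bar c_{kj}\le c_{kj}\le\bar c_{k+1,j},$$

where the inequalities follow from $0\le\alpha_k\le\beta_k$. Hence $\{y^k\}$ is generated by a method (2) with weights $w_j=t_js_j$, and each $x^k$ has the form (16).

If some $s_j$ is infinite, or if $\sum_kv_k<\infty$, the examples of Lemma 2.4 apply to $\{x^k\}$ as well, since $\bar c_{kj}\uparrow w_j$. By the proof of Theorem 1.1, it remains to verify Assumption 2.1 when all $s_j$ are finite and $\Lambda=\infty$.

For $k\ge j$, we have $\bar c_{k+1,j}-\bar c_{kj}=(w_j-\bar c_{kj})/s_k$. Therefore

$$c_{qj}-c_{pj}\le w_j\sum_{k=p}^q1/s_k,\qquad p\le q.$$

Suppose that, for some $\epsilon>0$, no pair $p\le q$ satisfies (5). Then $w_j<1/\epsilon$ for all $j$. Also, $\sum_{j=p}^qw_j<1/\epsilon$ whenever $\sum_{j=p}^q1/s_j\le\epsilon$. By (17),

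$$\Lambda_k\le\sum_{j\le k}w_j\exp\Bigl(-\sum_{i=j}^{k-1}1/s_i\Bigr).$$

Group the indices $j$ by the integer part $l$ of $\epsilon^{-1}\sum_{i=j}^{k-1}1/s_i$. Each group is an interval $[p,q]$ with $\sum_{i=p}^{q-1}1/s_i<\epsilon$, so its total weight is below $2/\epsilon$. Thus $\Lambda_k\le(2/\epsilon)\sum_{l\ge0}\exp(-l\epsilon)$ for all $k$, contradicting $\Lambda=\infty$. □

## 4. Discussion of Particular Methods

First, consider Nesterov's method with $t_k=t$ and $\alpha_k=\beta_k=k/(k+3)$. Then

$$w_k=t(k+3)/2,\qquad\Lambda_k=t(k+3)(k+4)/8 .$$

However small $tL$ is, the method fails to minimize some pseudoconvex $f\in\mathcal Q_L$ that has a minimizer. On the same function, Armijo's steepest descent converges to a minimizer from every starting point (Ref. 1, Theorem 1.1). If instead $t_k=t(k+1)^{-\theta}$, then $w_k\asymp k^{1-\theta}$, and $\Lambda_k\asymp k^{2-\theta}$ for $\theta\le2$. So (4) holds only for $\theta=2$.

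Second, let $t_k=t$, and let $\beta_k$ be nondecreasing with limit $\beta$. Then (4) holds exactly when $\beta<1$, in which case $\Lambda\le t/(1-\beta)^2$. Momentum tending to one destroys (1), however slowly it does so. Vanishing damping is studied in continuous time in Ref. 10, and the infinite-weight case of Lemma 2.4 is a discrete analogue of an obstruction found there. Ref. 11 uses tilted walls to produce nonconvergent Nesterov trajectories for convex functions under small damping. Theorem 1.1 concerns the function values, and it includes methods that are optimal in order for convex functions.

Third, without momentum, (4) says that the stepsizes are bounded and have infinite sum. For preassigned stepsizes, the bound $t_k\le t_{\max}$ in Ref. 1, Section 3, is therefore necessary. In particular, Theorem 1.1 applies to the infinite silver schedule of Ref. 12 and to all its positive multiples.

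Fourth, the idea of obtaining counterexamples by prescribing nested convex sublevel sets is developed systematically in Ref. 13, for convex functions in the plane. Its interpolation theorems are not used here.

We note the limits of our results. The coefficients must be nonnegative and fixed in advance, so adaptive restarts and line searches are not covered. The functions constructed in Section 2 have unbounded level sets and need not be twice differentiable. The condition $L\Lambda<1$ in Lemma 3.1 is not claimed to be optimal.

## References

1. Kiwiel, K. C., and Murty, K., *Convergence of the Steepest Descent Method for Minimizing Quasiconvex Functions*, Journal of Optimization Theory and Applications, Vol. 89, pp. 221–226, 1996.
2. Drori, Y., and Teboulle, M., *Performance of First-Order Methods for Smooth Convex Minimization: A Novel Approach*, Mathematical Programming, Vol. 145, pp. 451–482, 2014.
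3. Polyak, B. T., *Some Methods of Speeding Up the Convergence of Iteration Methods*, USSR Computational Mathematics and Mathematical Physics, Vol. 4, No. 5, pp. 1–17, 1964.
4. Nesterov, Y., *A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$*, Soviet Mathematics Doklady, Vol. 27, pp. 372–376, 1983.
5. Goudou, X., and Munier, J., *The Gradient and Heavy Ball with Friction Dynamical Systems: The Quasiconvex Case*, Mathematical Programming, Vol. 116, pp. 173–191, 2009.
6. Jang, U., and Ryu, E. K., *Point Convergence of Nesterov's Accelerated Gradient Method: An AI-Assisted Proof*, arXiv:2510.23513, 2025.
7. Boţ, R. I., Fadili, J., and Nguyen, D. K., *The Iterates of Nesterov's Accelerated Algorithm Converge in the Critical Regimes*, arXiv:2510.22715, 2025.
8. Ghadimi, E., Feyzmahdavian, H. R., and Johansson, M., *Global Convergence of the Heavy-Ball Method for Convex Optimization*, Proceedings of the European Control Conference, pp. 310–315, 2015.
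9. Sebbouh, O., Gower, R. M., and Defazio, A., *Almost Sure Convergence Rates for Stochastic Gradient Descent and Stochastic Heavy Ball*, Proceedings of the Conference on Learning Theory, 2021.
10. Cabot, A., Engler, H., and Gadat, S., *On the Long Time Behavior of Second Order Differential Equations with Asymptotically Small Dissipation*, Transactions of the American Mathematical Society, Vol. 361, pp. 5983–6017, 2009.
11. *Nonconvergent Nesterov Trajectories for Smooth Convex Objectives*, arXiv:2612.36924, 2026.
12. Altschuler, J. M., and Parrilo, P. A., *Acceleration by Stepsize Hedging II: Silver Stepsize Schedule for Smooth Convex Optimization*, arXiv:2309.16530, 2023.
13. Bolte, J., and Pauwels, E., *Curiosities and Counterexamples in Smooth Convex Optimization*, Mathematical Programming, Vol. 195, pp. 553–603, 2022.
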